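# The Phase Diagram of MAP Estimation for Multi-channel Hidden Markov Models: Arf Semigroups, Gapless Phases and the Rauzy Gasket

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the phase diagram of maximum a posteriori (MAP) estimation for a binary symmetric Markov chain observed through any number $L$ of channels with arbitrary noise levels. The first order transitions are exactly the positive points of the Arf closure of the set of field values. For incommensurate channels they accumulate at a finite threshold and are dense beyond it. The region beyond the threshold splits into gapless phases labelled by an integer $r\in\{2,\dots,L\}$. For almost all parameters the entropy approaches its zero-temperature value as $\exp(-T^{-1/r+o(1)})$, and $r$ governs the number of nearly optimal estimates. For three channels the two phase boundaries coincide on a copy of the Rauzy gasket, and at its Tribonacci point the exponent takes the non-integer value $2.829\ldots$ We also show that an additional identical channel can increase the estimation error. Finally, with three or more hidden states the dependence on the parity of $L$ disappears, and a single channel already produces dense transitions.

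## 1 Introduction

A hidden Markov model (HMM) describes a Markov chain that can be seen only through noise. Often the chain is watched by several sensors at once, and in practice no two sensors are equally good. The usual reconstruction of the hidden sequence is the MAP estimate, computed by the Viterbi algorithm. One wants to know how accurate it is, how it responds to a change in the noise, and how many other sequences explain the data almost as well.

For a binary symmetric chain these are questions about the ground states of a random-field Ising chain, with a coupling $J$ and one field $h_i$ per channel. Allahverdyan and Galstyan [2] treated one channel and found first order transitions at $2J=h,2h,\dots$ Halder and Adhikary [1] treated $L$ identical channels, where the transition points depend only on the parity of $L$, and two channels with an integer ratio $h_2/h_1$. In these cases, as in the solved chains of [3, 4], all fields are multiples of one number and the zero-temperature recursion has finitely many states. It was suggested in [1] that general ratios add nothing essential, and that non-binary models should behave similarly.

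In this work we treat arbitrary noise levels and find that the commensurate cases are exceptional. Start from $0$ and the positive values of $\pm h_1\pm\dots\pm h_L$, and close this set under the rule
$$z\le u,\ z\le v\ \longmapsto\ u+v-z. \tag{1}$$
The result is called the Arf closure. We prove that a transition occurs exactly when $2J$ belongs to it. Unless all ratios $h_i/h_1$ are rational, the closure is discrete up to a finite threshold and dense above it. For two incommensurate channels the dense region begins when the error probability of the better channel exceeds the flip probability of the chain.

The dense region has its own thermodynamics. Its phases are labelled by an integer $r$, the arithmetic rank of the nearby transition points. If $\theta$ is the entropy of exact MAP solutions, the sequences of length $N$ whose log-posterior is within $\delta N$ of the optimum have entropy $\theta+\delta(\log\frac1\delta)^{r+o(1)}$. All the cases solved earlier have $r=1$. For three channels we locate the phase boundaries and compute a critical exponent at a point where they coincide. We also find all transition points of the $Q$-state model with identical channels, an extension proposed in [1].

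Several ingredients are known. The decomposition by barriers follows Lember and Koloydenko [5]. Rule (1) is the decimation step of Fisher, Le Doussal and Monthus [6], whose description of the domain walls was made rigorous for large $J$ by Collin, Giacomin and Hu [7]. In algebra the same rule and its subtractive algorithm go back to Arf [8, 9]. That algorithm is also known to give the width at which a walk confined to an interval can visit infinitely many points, and the connecting thickness of discrete planes [10, 11, 12]. The Rauzy gasket [13] is its exceptional set. Devil's staircases in random-field chains were found by Bruinsma and Aeppli [14], for a different object, the distribution of the effective field at positive temperature. To our knowledge, the identification of the transition set, the gapless phases and their exponents, and the $Q$-state phase diagram are new.

Section 2 defines the characteristics of MAP estimation and Section 3 the binary model. Section 4 reduces the model to a problem about confined walks, which Section 5 solves. The results are in Section 6, and Section 7 concludes. The appendix contains the Diophantine estimates and the proof for the $Q$-state model.

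## 2 MAP Estimation

Let $\mathbf s=(s_1,\dots,s_N)$ be the hidden sequence and $\mathbf y$ the observations. The Hamiltonian of a candidate sequence $\mathbf x$ is $H(\mathbf x)=-\log p(\mathbf x\mid\mathbf y)$, up to a term independent of $\mathbf x$. The MAP estimates are its ground states. Write $E_0$ for their energy, $\mathcal N$ for their number, and
$$\mathcal N_\delta=\#\{\mathbf x:H(\mathbf x)\le E_0+\delta N\},\qquad Z=\sum_{\mathbf x}e^{-\beta H(\mathbf x)},\qquad \beta=1/T.$$
We study
$$\theta=\lim_{N\to\infty}\frac1N\,\mathbb E\log\mathcal N,\qquad \varphi(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\log\frac{Ze^{\beta E_0}}{\mathcal N}. \tag{2}$$
For our models, $\theta$ and $e_0=\lim\mathbb E E_0/N$ exist by Section 4.1. The free energy $f$ exists by the usual subadditivity argument, and $f=e_0-T\theta-T\varphi(1/T)$.

The function $\varphi$ is the contribution of the excited states. It is nonnegative, nonincreasing and convex. The entropy $\theta(T)=-\partial_Tf=\theta+\varphi-\beta\varphi'$ therefore satisfies
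$$\varphi(\beta)\le\theta(T)-\theta\le2\varphi(\beta/2). \tag{3}$$

Below, $C\ge1$ denotes a constant that depends on the model and may change from line to line. We write $F\asymp G$ if $F/C\le G\le CF$.

## 3 Binary symmetric multi-channel processes

### 3.1 Definition and mapping to the Ising chain

The hidden chain $s_k=\pm1$ is stationary and flips with probability $q\in(0,\frac12)$. Channel $i$ reports $y^i_k=-s_k$ with probability $\epsilon_i\in(0,\frac12)$ and $s_k$ otherwise, independently over channels and sites. Put
$$J=\tfrac12\log\frac{1-q}{q},\qquad h_i=\tfrac12\log\frac{1-\epsilon_i}{\epsilon_i},\qquad \Gamma=2J,\qquad \eta_k=\sum_{i=1}^Lh_iy^i_k.$$
Then
$$H(\mathbf x)=\Gamma D(\mathbf x)-\sum_k\eta_kx_k, \tag{4}$$
where $D(\mathbf x)$ counts the *walls*, the bonds with $x_k\ne x_{k+1}$. Let $\mathcal A$ be the set of positive values of $\eta_k$. Its largest element is $\bar a=h_1+\dots+h_L$.

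### 3.2 Order parameters

Choose $\mathbf x$ uniformly among the ground states. The correlation $c$ is the limiting mean of $x_kx_{k+1}$, and the error $P_{\rm err}$ is the limiting mean frequency of $x_k\ne s_k$. As in [1], we fix the ratios $h_1:\dots:h_L$ and vary $q$ and the overall noise. A *first order transition* is a point at which $c$ is discontinuous.

## 4 Solution of the Model

### 4.1 Decomposition into blocks

Fix an integer $M$ with $M\bar a>\Gamma$. A *barrier* is a stretch of $2M+1$ sites on which all channels read $+1$. Its centre is called *pinned*.

If a configuration equals $-1$ at a pinned site, its energy can be lowered by at least
$$\Delta_0=2\min(\Gamma,\,M\bar a-\Gamma)>0 \tag{5}$$
by flipping only minus spins of that barrier. Indeed, if the $M$ spins on one side of the centre are all minus, flip them. Otherwise flip the minus domain containing the centre. Thus every ground state is $+1$ at every pinned site.

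A *block* $w$ of length $|w|=n$ is an observation word on the sites $-M,\dots,n+M$ in which $0$ and $n$ are consecutive pinned sites. Its configurations live on $0,\dots,n$, with $x_0=x_n=1$. Let $\mathcal N(w)$ be its number of ground states, $\langle\cdot\rangle_w$ the average over them, and $P(w)$ the probability of seeing $w$ at a given position.

Given $\mathbf s$, the readings at different sites are independent, and each has probability at least $\rho=\prod_i\epsilon_i$. Hence, locally uniformly in the parameters,
$$P(w)\ge\rho^{|w|+2M+1},\qquad \sum_{|w|=n}P(w)\le Ce^{-n/C}. \tag{6}$$
The ground states of the chain are all the concatenations of ground states of its blocks and of two end pieces of bounded mean length. Stationarity gives
$$\theta=\sum_wP(w)\log\mathcal N(w),\qquad c=1-2\sum_wP(w)\langle D\rangle_w,\qquad 1-2P_{\rm err}=\sum_w\sum_{k=1}^{|w|}\mathbb E[s_k\mathbf 1_w]\,\langle x_k\rangle_w. \tag{7}$$

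### 4.2 Runs and the Arf closure

A *run of height $t$ and length $n$* is a walk $0=W_0,W_1,\dots,W_n=t$ that has steps in $\pm\mathcal A\cup\{0\}$ and stays in $[0,t]$. The empty run has height $0$. Let $\mathcal T=\mathcal T(\mathcal A)$ be the set of heights of runs. Let $\ell(t)$ be the least length of a run of height $t$, and put $\mathcal T_n=\{t:\ell(t)\le n\}$.

A *drop* of a walk is a difference $W_i-W_j$ with $i\le j$. A stretch realizing the largest drop is the negative of a run. So the largest drop of a walk of length $n$ lies in $\mathcal T_n$.

**Lemma 1.** *$\mathcal T$ is the smallest set that contains $\{0\}\cup\mathcal A$ and is closed under (1). Every $t\in\mathcal T\setminus(\{0\}\cup\mathcal A)$ can be written as $t=u+v-z$ with $u,v,z\in\mathcal T$ and*
$$z<\min(u,v),\qquad \max(u,v)<t,\qquad \ell(t)=\ell(u)+\ell(v)+\ell(z).$$

*Proof.* If $z\le u,v$, then going up by a run of height $u$, down by one of height $z$ and up by one of height $v$ gives a run of height $u+v-z$. So $\mathcal T$ is closed under (1).

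Conversely, take a shortest run of height $t$, of length $n\ge2$. Its interior points lie in $(0,t)$. Choose $0<i\le j<n$ maximizing $z=W_i-W_j$. Then $W_i$ is the maximum of $W$ on $[0,j]$ and $W_j$ is its minimum on $[i,n]$. Cutting at $i$ and $j$ gives a run of height $u=W_i$, the negative of a run of height $z$, and a run of height $v=t-W_j$. This is the stated decomposition, and induction on $\ell$ proves minimality. ∎

### 4.3 Elementary excitations

Let $\Delta_g(I)$ be the energy cost of flipping an interval $I$ in a configuration $g$. Every configuration is obtained from $g$ by flipping non-adjacent intervals, and their costs add. If the walls of $g$ cut $I$ into pieces $I_1,\dots,I_p$, then
$$\Delta_g(I)=\sum_{i=1}^p\Delta_g(I_i)+2\Gamma(p-1), \tag{8}$$
because each internal wall survives on the left side and is removed twice in the sum.

Call $I$ *interior* if it contains no end site of the chain or block. Suppose $g=+1$ on an interior interval of $n$ sites, and let $W_0,\dots,W_n$ be the partial sums of $\eta$ along it. Then
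$$\Delta_g(I)=2(W_n+\sigma\Gamma), \tag{9}$$
where $\sigma\in\{1,0,-1\}$ is the mean of the two spins next to $I$. The case $g=-1$ is symmetric. By (8), a configuration with fixed end spins is a ground state as soon as no constant interval has negative cost.

The relevant gap is
$$\gamma(n)=\min\{u-v:\ u,v\in\mathcal T_n\cup\{\Gamma\},\ v<u,\ v\le\Gamma\}\in(0,\Gamma]. \tag{10}$$

**Lemma 2.** *Let $g$ be a ground state and $I$ an interior interval of $n$ sites. Then $\Delta_g(I)=0$ or $\Delta_g(I)\ge2\gamma(n)$. If $\Delta_g(I)=0$ and flipping $I$ changes $D$, then $\Gamma\in\mathcal T$.*

*Proof.* If $g$ is not constant on $I$, then (8) gives $\Delta_g(I)\ge2\Gamma\ge2\gamma(n)$. So let $g=+1$ on $I$. All subintervals have nonnegative cost, so by (9) every drop of $W$ is at most $\Gamma$. If the left neighbour is $-1$, then also $W_j\ge0$ for all $j$. If the right neighbour is $-1$, then $W_j\le W_n$ for all $j$.

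*Case $\sigma=-1$.* Here $W$ is a run, so $W_n\in\mathcal T_n$. The cost is $2(W_n-\Gamma)$, and both claims follow.

*Case $\sigma=0$.* The flip does not change $D$. By reflection, let the left neighbour be $-1$, and suppose $W_n>0$. Let $j_0$ be the last zero of $W$. Let $i$ maximize $W$ on $[j_0,n]$, and let $j$ minimize it on $[i,n]$. Then $u=W_i$ and $v=W_i-W_j\le\Gamma$ lie in $\mathcal T_n$, and $0<u-v=W_j\le W_n$. Hence $2W_n\ge2\gamma(n)$.

*Case $\sigma=1$.* The largest drop $v$ lies in $\mathcal T_n$, and the cost is at least $2(\Gamma-v)$. If $v<\Gamma$, this is at least $2\gamma(n)$. If $v=\Gamma$, then $\Gamma\in\mathcal T$, and flipping the stretch that realizes the drop gives another ground state. What remains of $I$ is at most two intervals with $\sigma=0$, to which the previous case applies. ∎

The next lemma shows that these bounds are attained.

**Lemma 3.**

(a) *If $\Gamma\in\mathcal T$, some block has two ground states with different $D$.*

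(b) *If $\eta_k$ can take a value in $[-\Gamma,\Gamma]$, some block has two ground states.*

(c) *For every $n\ge1$, some block of length at most $Cn$ has a configuration whose energy exceeds the minimum by an amount in $(0,C\gamma(n)]$.*

*Proof.* We place a word between two barriers and fix the spins at their centres to $+1$. The result is a succession of blocks. Ground states are verified with (9).

*First word.* Take the negative of a shortest run of height $t>0$. Let $g^+$ be identically $+1$, and let $g^-$ equal $-1$ exactly on the run. Then $H(g^-)-H(g^+)=2(\Gamma-t)$. If $t\le\Gamma$, then $g^+$ is a ground state. If $t\ge\Gamma$ and no drop of the run exceeds $\Gamma$, then $g^-$ is a ground state. Taking $t=\Gamma$ proves (a).

*Second word.* Let $v\le u\le\Gamma$ lie in $\mathcal T$, with $u>0$. Take $M$ sites of field $-\bar a$, then a shortest run of height $u$, then the negative of a shortest run of height $v$. The configuration equal to $-1$ exactly on the first $M$ sites is a ground state. Moving its second wall across both runs costs $2(u-v)$. For (b), take $u=v=\min\mathcal A$ if this is at most $\Gamma$. Otherwise replace the two runs by one site of zero field.

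For (c), if $2\gamma(n)\ge\Delta_0$, use any fixed block with more than one energy level. Suppose $2\gamma(n)<\Delta_0$. The pair attaining (10) is consecutive in $\mathcal T_n\cup\{\Gamma\}$. If both points are below $\Gamma$, use the second word. Otherwise the pair is $\{\Gamma,t\}$ with $0<t\in\mathcal T_n$, and we use the first word. When $t>\Gamma$, the largest drop of the shortest run lies in $\mathcal T_n$ and is less than $t$, so it is at most $\Gamma$, as required.

In each case there is an excitation of energy $2\gamma(n)$ on at most $2n+C$ sites. By (5) it equals $+1$ at all pinned sites, so it restricts to a suitable excitation of one block. ∎

## 5 Characterization of the Arf closure and the recurrent states

Define the fully subtractive algorithm by $\mathcal A_0=\mathcal A$, $t_0=0$ and
$$m_j=\min\mathcal A_j,\qquad \mathcal A_{j+1}=\{m_j\}\cup\{a-m_j:a\in\mathcal A_j,\ a>m_j\},\qquad t_{j+1}=t_j+m_j.$$
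Put $\Gamma_c=\lim t_j\in(0,\infty]$. Lemma 4 and Proposition 5 adapt arguments known from [8–12]. We include the proofs because we also need to control lengths.

**Lemma 4.** *$\mathcal T(\mathcal A)=\{0\}\cup(m_0+\mathcal T(\mathcal A_1))$. An $\mathcal A_1$-run of height $t$ and length $n$ yields an $\mathcal A$-run of height $m_0+t$ and length at most $2n+1$.*

*Proof.* The right side contains $\{0\}\cup\mathcal A$. It is closed under (1): for $z>0$ by Lemma 1 applied to $\mathcal A_1$, and for $z=0$ because $\mathcal T(\mathcal A_1)$ contains $m_0$ and is closed under addition. So it contains $\mathcal T(\mathcal A)$.

Conversely, in an $\mathcal A_1$-run replace a step $a-m_0$ by the steps $a,-m_0$, and a step $m_0-a$ by $m_0,-a$. Then append the step $m_0$. The new walk stays in $[0,t+m_0]$. ∎

Iterating the lemma gives
$$\mathcal T=\{t_0,\dots,t_{j-1}\}\cup\big(t_j+\mathcal T(\mathcal A_j)\big). \tag{11}$$

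The zero-temperature recursion of [1, 2] is $\xi_k=\eta_k+A(\xi_{k-1})$, where $A$ clips its argument to $[-J,J]$. Its recurrent states are the values taken with positive frequency.

**Proposition 5.**

(i) *$\mathcal T\cap[0,\Gamma_c)=\{t_0,t_1,\dots\}$.*

(ii) *If all ratios $h_i/h_1$ are rational, then $\Gamma_c=\infty$. Otherwise $\Gamma_c<\infty$ and $\mathcal T$ is dense in $[\Gamma_c,\infty)$.*

(iii) *There are finitely many recurrent states if and only if $\Gamma<\Gamma_c$.*

*Proof.* Part (i) follows from (11).

For (ii), in the rational case all $m_j$ are positive integer multiples of one number, so $\Gamma_c=\infty$. Otherwise $\mathcal A$ contains $a,b$ with $a/b$ irrational, since the group generated by $\mathcal A$ contains every $2h_i$. On $\{a,b\}$ the algorithm is Euclid's. Both entries tend to $0$ and their sum is $a+b-t_j$, so $\mathcal T(\{a,b\})$ accumulates at $a+b$. Hence $\Gamma_c\le a+b$ and $m_j\to0$. Density follows because $\mathcal T$ contains $t_j+km_j$ for all integers $k\ge0$.

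For (iii), $A(\xi_k)+J$ is a walk with steps $\eta_k$, clipped to $[0,\Gamma]$. Its recurrent values form the set $\mathcal C\cup(\Gamma-\mathcal C)$, where $\mathcal C$ consists of the endpoints of walks from $0$ that stay in $[0,\Gamma]$. Clearly $\mathcal C\supset\mathcal T\cap[0,\Gamma]$.

Conversely, start such a walk at its last zero. Cut it at its last maximum, then at the last minimum after that, and so on. Its endpoint is then an alternating sum of strictly decreasing elements of $\mathcal T\cap[0,\Gamma]$. So $\mathcal C$ is finite exactly when $\mathcal T\cap[0,\Gamma]$ is. ∎

We can now label the phases. For $\Gamma<\Gamma_c$ put $r=1$. For $\Gamma>\Gamma_c$, let $G$ be the additive group generated by the differences of points of $\mathcal T\cap(\Gamma_c,\Gamma]$, and put
$$r=\operatorname{rank}G.$$
For fixed channels, $r$ is nondecreasing in $\Gamma$.

**Lemma 6.** *If $2m_j<\Gamma-\Gamma_c$, then $G$ is generated by $\mathcal B_j=\{a\in\mathcal A_j:t_j+a\le\Gamma\}$. For $\Gamma>\Gamma_c$ we have $2\le r\le L$. If $\Gamma_c<\infty$ and $\Gamma$ is large, $r$ is the dimension of the rational span of the $h_i$.*

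*Proof.* An $\mathcal A_j$-run of height at most $\Gamma-t_j$ uses only steps from $\mathcal B_j$. By (11), $G$ lies in the group generated by $\mathcal B_j$.

For $b\in\mathcal B_j\cup\{0\}$, the progression $t_j+b+km_j$, $k\ge0$, lies in $\mathcal T$ and meets $(\Gamma_c,\Gamma]$. Subtracting, $b+km_j\in G$ for some integer $k$. For $b=0$ two consecutive terms lie in the interval, so $m_j\in G$. Hence $b\in G$.

Since $G$ contains $m_j$ for all large $j$, it is not cyclic. It lies in $\mathbb Zh_1+\dots+\mathbb Zh_L$, so $2\le r\le L$. For large $\Gamma$, take $j=0$. ∎

The quantities $\Gamma_c$ and $r$ are determined by $\mathcal T$ and $\Gamma$, and the algorithm computes them from any finite set with Arf closure $\mathcal T$. We may therefore discard elements of $\mathcal A$ that the others generate under (1).

## 6 Results

### 6.1 First order transitions

**Theorem 1.** *Fix $L\ge1$ and arbitrary ratios $h_1:\dots:h_L$.*

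(i) *A first order transition occurs if and only if $2J\in\mathcal T$. At all other points $\theta$ and $P_{\rm err}$ are also continuous.*

(ii) *For every $q$ outside a countable set, $P_{\rm err}$, as a function of the noise, jumps at every transition.*

(iii) *$\theta>0$ if and only if $\min|\pm h_1\pm\dots\pm h_L|\le2J$. Otherwise the MAP estimate is unique.*

*Proof.* Write $h_i=\lambda\alpha_i$, $\Gamma=\lambda t$ and $\eta=\lambda\hat\eta$, with the $\alpha_i$ fixed. The ground states of a block depend only on $t$, and one value of $M$ serves for all nearby $t$.

(i) Suppose $\Gamma\notin\mathcal T$. Two ground states of a block differ by flips of zero cost, so by Lemma 2 they have the same $D$. The set of ground states of each block is therefore locally constant in $t$. The series (7) converge locally uniformly by (6), so they are continuous.

Suppose $\Gamma\in\mathcal T$. As $t$ increases through the given value, $\langle D\rangle_w$ falls from the largest value $D^-(w)$ of $D$ among the ground states at $t$ to the smallest value $D^+(w)$. By Lemma 3(a), these differ for some $w$. So $c$ jumps.

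(ii) Fix a transition line $\Gamma=\lambda t$. Let $x_k^\pm(w)$ be the limits of $\langle x_k\rangle_w$ on its two sides. The jump of $1-2P_{\rm err}$ is
$$R(\lambda)=\sum_w\sum_k\mathbb E_\lambda[s_k\mathbf 1_w]\,\big(x_k^+(w)-x_k^-(w)\big).$$
The joint probability of $w$ and the hidden spins under it is a product of $O(|w|)$ factors of the form $e^{\pm\lambda a}/(2\cosh\lambda a)$, with $a\in\{0,t/2,\alpha_1,\dots,\alpha_L\}$. Fix a real $\lambda_0\ge0$ and $\zeta>0$. For complex $\lambda$ close to $\lambda_0$, the modulus of this product is at most $e^{\zeta|w|}$ times its value at $\lambda_0$. Since (6) also holds at $\lambda=0$, the function $R$ is analytic near $[0,\infty)$.

At $\lambda=0$ all spins and readings are independent fair signs. Write $P_0$ for this law. The derivative of $\mathbb E_\lambda[s_k\mathbf 1_w]$ at $0$ is $P_0(w)\hat\eta_k$. The ground states on the two sides have equal energy on the line, so
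$$R'(0)=\sum_wP_0(w)\sum_k\hat\eta_k(x_k^+-x_k^-)=t\sum_wP_0(w)\big(D^+(w)-D^-(w)\big)<0.$$
Thus $R$ has only isolated zeros. There are countably many transition lines, and each zero excludes one value of $q$.

(iii) If the minimum is at most $\Gamma$, use Lemma 3(b) and (7). Otherwise any spin opposing its field can be flipped with a strict gain, so $x_k=\operatorname{sign}\eta_k$. ∎

For incommensurate channels and all but countably many $q$, the error of the MAP estimate is therefore discontinuous at a dense set of noise levels beyond the threshold $\Gamma=\Gamma_c$.

### 6.2 Gapless phases and nearly optimal estimates

We first reduce the low-temperature behaviour to the gap (10).

**Theorem 2.** *For all values of the parameters, as $\beta\to\infty$,*
$$-\log\varphi(\beta)\asymp\Phi(\beta):=\min_{n\ge1}\big(n+\beta\gamma(n)\big).$$

*Proof.* Keep in $Z$ only the configurations equal to $+1$ at all pinned sites. This sum factorizes over blocks. For the block $w$ of Lemma 3(c), the bounds (6) and $\mathcal N(w)\le2^{|w|}$ give
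$$\varphi(\beta)\ge P(w)\log\big(1+2^{-|w|}e^{-C\beta\gamma(n)}\big)\ge e^{-C(n+\beta\gamma(n))}.$$

For the upper bound, assign to each $\mathbf x$ a ground state $g$ at least Hamming distance from it. Every maximal interval $I$ on which they differ has $\Delta_g(I)>0$, since otherwise flipping $I$ would give a closer ground state. If $I$ is interior, Lemma 2 gives $\Delta_g(I)\ge2\gamma(|I|)$.

Cut $I$ into consecutive windows of $2M+1$ sites, and let $\nu(I)$ count those that are barriers. Flipping $I$ in $g$ puts $-1$ at their centres, so $\Delta_g(I)\ge\Delta_0\nu(I)$ by (5). Hence
$$e^{-\beta\Delta_g(I)}\le b(I):=e^{-\beta\gamma(|I|)-\beta\Delta_0\nu(I)/2},$$
where the term $\gamma(|I|)$ is omitted if $I$ is not interior. This bound does not depend on $g$. Since $\mathbf x$ is determined by $g$ and its intervals of disagreement,
$$Ze^{\beta E_0}\le\mathcal N\prod_I\big(1+b(I)\big).$$

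Given $\mathbf s$, the windows are barriers independently, each with probability at least $\rho^{2M+1}$. So $\mathbb E\,e^{-\beta\Delta_0\nu(I)/2}\le Ce^{-|I|/C}$ for $\beta\ge1$. Take logarithms and expectations in the last display. The non-interior intervals contribute $O(1)$, and we get
$$\varphi(\beta)\le C\sum_{n\ge1}e^{-\beta\gamma(n)-n/C}\le Ce^{-\Phi(\beta)/C}.$$
As $\Phi(\beta)\to\infty$, the theorem follows. ∎

**Theorem 3.** *For every $L$ and Lebesgue-almost every $(q,\epsilon_1,\dots,\epsilon_L)$,*
$$\theta(T)-\theta=\exp\big(-T^{-1/r+o(1)}\big)\qquad(T\to0).$$
*For the same parameters, the upper and lower limits of $N^{-1}\mathbb E\log\mathcal N_\delta$ as $N\to\infty$ are both*
$$\theta+\delta\,\big(\log\tfrac1\delta\big)^{r+o(1)}\qquad(\delta\to0).$$
*When $\Gamma<\Gamma_c$, both statements hold with no exceptional set.*

*Proof.* If $\Gamma<\Gamma_c$, then $\gamma(n)\asymp1$ by Proposition 5(i). The parameters with $\Gamma=\Gamma_c$ form a null set. For almost all parameters with $\Gamma>\Gamma_c$, Appendix 8.1 shows that
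$$n^{-(r-1)-o(1)}\le\gamma(n)\le Cn^{-(r-1)}. \tag{12}$$
In both cases $\Phi(\beta)=\beta^{1/r+o(1)}$. Theorem 2 and (3) give the first statement.

For the second, $\mathcal N_\delta\le e^{\beta\delta N}Ze^{\beta E_0}$, so the upper limit is at most $\theta+\beta\delta+\varphi(\beta)$. Take $\beta=(\log\frac1\delta)^{r+\zeta}$ with any $\zeta>0$. Then $\varphi(\beta)\le\delta$ for small $\delta$, which gives the upper bound.

For the lower bound, let $n$ be a small constant times $\log\frac1\delta$, so that the block $w$ of Lemma 3(c) has $P(w)2^{-|w|}\ge\delta^{1/2}$. Its excitation costs at most $\Delta=Cn^{-(r-1)}$. By the ergodic theorem, $w$ occurs at least $P(w)N/2$ times with probability tending to one.

Excite any $k=\lfloor\delta N/\Delta\rfloor$ of these occurrences, and choose ground states elsewhere. Using $\binom mk\ge(m/k)^k$,
$$\mathcal N_\delta\ge\mathcal N\,2^{-|w|k}\Big(\frac{P(w)N}{2k}\Big)^k\ge\mathcal N\Big(\frac{\Delta}{2\delta^{1/2}}\Big)^k.$$
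The lower limit is therefore at least $\theta+\delta(\log\frac1\delta)^r/C$. ∎

Apart from the statements on $P_{\rm err}$, these proofs use only that the set of field values is finite and symmetric, and that the fields are stationary, ergodic and conditionally independent with probabilities bounded below. They apply equally to the ordinary random-field Ising chain with i.i.d. fields taking values $\pm a_1,\dots,\pm a_k$.

### 6.3 Two-channel scenario

Let $h_1<h_2$, so that $\mathcal A=\{h_2-h_1,\,h_2+h_1\}$. The transitions below $\Gamma_c$ are the partial sums of the numbers subtracted in Euclid's algorithm for this pair. For $h_2=4h_1$ we obtain $2J/h_1=3,5,6,7,\dots$ These are the values at which the list of states in Table 1 of [1] changes.

If $h_2/h_1$ is irrational, the proof of Proposition 5 gives $\Gamma_c=2h_2$. There are three regimes.

| Range | MAP solutions | Transitions | Phase |
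|---|---|---|---|
| $2J<h_2-h_1$ | one | none | $r=1$ |
| $h_2-h_1\le2J<2h_2$ | exponentially many | isolated, accumulating at $2h_2$ | $r=1$ |
| $2J>2h_2$ | exponentially many | dense | $r=2$ |

The last regime is the region $\min(\epsilon_1,\epsilon_2)>q$.

### 6.4 Three-channel scenario

The *Rauzy gasket* $\mathcal R$ consists of the probability vectors $(\omega_1,\omega_2,\omega_3)$ for which one can subtract the two smaller coordinates from the largest, and repeat forever, without producing a negative number [13]. It is a fractal of Hausdorff dimension strictly between $1$ and $2$ [15].

Put $a_i=|\bar a-2h_i|$ and $S=a_1+a_2+a_3$. The next theorem combines Lemma 6 with the known dichotomy for the subtractive algorithm on triples [10, 12].

**Theorem 4.** *Let $h_1,h_2,h_3$ be rationally independent. Then $\Gamma_c\le S/2$, and*
$$r=1\ \text{ for }\Gamma<\Gamma_c,\qquad r=2\ \text{ for }\Gamma_c<\Gamma<S-\Gamma_c,\qquad r=3\ \text{ for }\Gamma>S-\Gamma_c.$$
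*The middle phase is absent if and only if $(1-2a_i/S)_{i=1,2,3}\in\mathcal R$.*

*Proof.* We have $\mathcal A=\{a_1,a_2,a_3,\bar a\}$. If no $h_i$ exceeds the sum of the others, then $\bar a=S$. If, say, $h_3>h_1+h_2$, then $\bar a=a_1+a_2-a_3$ with $a_3$ smallest. Either way $\bar a$ can be discarded. Every $\mathcal A_j$ then has three rationally independent entries, with sum $S-2t_j$.

Suppose that at some step the entries $a<a'<a''$ satisfy $a''>a+a'$. This inequality persists, and the two smaller entries follow Euclid's algorithm. So $\Gamma_c=t_j+a+a'<S/2$, while $t_j+a''=S-\Gamma_c$ stays constant. Lemma 6 gives the stated values of $r$.

Otherwise the entries always satisfy the triangle inequalities. No entry can remain the minimum forever, so at least two of them are the minimum infinitely often. These two tend to $0$, and hence so does the third. Thus $\Gamma_c=S/2$, and Lemma 6 gives $r=3$ for all $\Gamma>\Gamma_c$.

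Finally, the triangle inequalities say that the numbers $S-2a_i$ are positive. One step of the algorithm subtracts the two smaller of these numbers from the largest and leaves the other two unchanged. So the second alternative is the gasket condition. ∎

When no channel outweighs the other two, the points where the two boundaries coincide are the rationally independent triples
$$h_i=J(1+\omega_i),\qquad \omega\in\mathcal R.$$
Theorem 3 does not cover these points, and the exponent there need not be an integer. Let $\tau=0.5436\ldots$ and $\mu=1.3953\ldots$ be the positive roots of $\tau+\tau^2+\tau^3=1$ and $\mu^4=2\mu+1$.

**Theorem 5.** *If $h_i=J(1+\tau^i)$ for $i=1,2,3$, then as $T\to0$*
$$-\log\big(\theta(T)-\theta\big)\asymp T^{-1/r_*},\qquad r_*=1+\frac{\log(1/\tau)}{\log\mu}=2.829\ldots$$

*Proof.* Use units with $\Gamma=1$. Then $\bar a=2$ and $a_i=1-\tau^i$. One step of the algorithm multiplies the set $\{a_1,a_2,a_3\}$ by $\tau$. So $t_k=1-\tau^k$ and $\Gamma_c=1$.

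For $k\ge4$, Lemma 1 writes $t_k=t_j+t_{j'}-t_i$ with $i<j\le j'<k$. Equivalently,
$$1+\tau^{k-i}=\tau^{j-i}+\tau^{j'-i}.$$
Since $\tau+\tau^2<1$, this forces $j=j'=i+1$. Then $\tau^{k-i}=2\tau-1=\tau^4$, so $k=i+4$. The decomposition is thus unique, and
$$\ell(t_{i+4})=2\ell(t_{i+1})+\ell(t_i).$$
By induction, $\ell(t_k)\asymp\mu^k$ for $k\ge1$.

Let $K$ be the largest index with $\ell(t_K)\le n$, so that $\mu^K\asymp n$. Then $\gamma(n)\le1-t_K=\tau^K$. The points $t_0,\dots,t_K,1$ are at mutual distances at least $\tau^{K+1}$.

It remains to consider the least $t\in\mathcal T_n$ with $t\ge1$. By Lemma 1, either $t=2$, or $t=t_j+t_{j'}-t_i$ with $i<j\le j'\le K$. In the latter case
$$t-1=\tau^i\big(1-\tau^{j-i}-\tau^{j'-i}\big).$$
The bracket is negative if $j=j'=i+1$, and is at least $\tau^3$ otherwise. So $t-1\ge\tau^{K+2}$.

Hence $\gamma(n)\asymp\tau^K\asymp n^{-(r_*-1)}$ and $\Phi(\beta)\asymp\beta^{1/r_*}$. Apply Theorem 2 and (3). ∎

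The number $r_*-1$ also occurs as the dimension of the tree attached to the Tribonacci automorphism [16].

### 6.5 $L$ channels with identical noise

If all $h_i=h$, then $\mathcal A=\{h,3h,\dots,Lh\}$ for odd $L$ and $\mathcal A=\{2h,4h,\dots,Lh\}$ for even $L$. The Arf closures are $\{0,h,2h,\dots\}$ and $\{0,2h,4h,\dots\}$. Theorem 1 thus contains the parity law of [1].

The value of the entropy differs from the one given there. Take $L=2$ and $h>J$, and put $z=2\epsilon(1-\epsilon)$. Spins with nonzero field follow it, and $k$ zero fields between opposite nonzero fields give $k+1$ ground states. Therefore
$$\theta=\frac12\sum_{k\ge1}z^k\Big[(1-z)^2-(1-2\epsilon)^2(1-2q)^{k+1}\Big]\log(k+1).$$
The formula used in [1, 2] gives $\frac z2\log2$. As $\epsilon\to0$, the true value is smaller by the factor $4q(1-q)$.

In the computations of [1] the error decreases as channels are added. This is not always so.

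**Theorem 6.** *For every sufficiently large odd $L$ there is a nonempty open set of $(q,\epsilon)$ on which $L+1$ identical channels give a strictly larger MAP error than $L$.*

*Proof.* Put $\Gamma=\frac52h$ and let $h\to0$. The expansion in the proof of Theorem 1(ii) gives $1-2P_{\rm err}=hV_L+O(h^2)$. Here $V_L$ is the mean of $\hat\eta_kx_k$ under $P_0$, and $\hat\eta_k$ is a sum of $L$ fair signs.

Let $p=P_0(\hat\eta_k=1)$ for the odd value $L$, so that $p\to0$ as $L\to\infty$. For both $L$ and $L+1$, each value in $[-2,2]$ of the right parity has probability $p(1+o(1))$.

A spin with $|\hat\eta_k|\ge3$ follows its field. A given site and one of its neighbours both have $|\hat\eta|\le2$ with probability $O(p^2)$. Outside this event, a spin with $0<|\hat\eta_k|\le2$ opposes its field exactly when both neighbours have the opposite sign, which has conditional probability $\frac14$. Hence, for either number of channels,
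$$V=\mathbb E_0|\hat\eta|-\tfrac12\,\mathbb E_0\big[|\hat\eta|\,\mathbf 1_{|\hat\eta|\le2}\big]+O(p^2).$$
The first term is the same for $L$ and $L+1$, because $|a+1|+|a-1|=2|a|$ for odd $a$. The subtracted term is $p$ for $L$ and $2p+o(p)$ for $L+1$. So $V_{L+1}<V_L$ for large $L$, and the claim holds for small $h$. By Theorem 1(i) it persists on a neighbourhood. ∎

### 6.6 Non-binary processes

Let the hidden chain have $Q\ge3$ states, which we call colours. It changes colour with probability $q$, and each of $L$ identical channels errs with probability $\epsilon$. In both cases the new colour is uniform among the other $Q-1$. Assume $0<q,\epsilon<1-1/Q$, and put
$$\kappa=\log\frac{(1-q)(Q-1)}{q}\bigg/\log\frac{(1-\epsilon)(Q-1)}{\epsilon}.$$
The MAP estimates maximize the Potts score $\sum_kn_k(x_k)-\kappa D(\mathbf x)$, where $n_k(e)$ is the number of channels voting for colour $e$ at site $k$. The order parameter is now the mean frequency of $x_k=x_{k+1}$.

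**Theorem 7.** *For every $Q\ge3$ and every $L\ge1$, the first order transitions occur exactly at*
$$\kappa\in\Big\{\frac12,\frac23,\frac34,\dots\Big\}\cup\big(\mathbb Q\cap[1,\infty)\big).$$

The proof is in Appendix 8.2. The parity law is therefore special to two states. With more states, the transitions are dense throughout the region $\epsilon>q$, even for one channel.

## 7 Conclusion

The transitions of multi-channel MAP estimation are given by the Arf closure of the field values. For commensurate channels this closure is discrete, and one recovers the picture of [1, 2]. For all other channels that picture ends at a finite threshold. Beyond it the decoder has infinitely many recurrent states, the transitions are dense, and the number of nearly optimal estimates is typically governed by the rank $r$.

Several questions remain open. We have computed the critical exponent at only one point of the Rauzy gasket, and it would be interesting to know its range over the whole gasket. We have not determined the signs of the jumps of the error away from the weak-signal limit. The $Q$-state model with unequal channels is also unsolved.

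## 8 Appendix

### 8.1 The gap in the dense region

We prove (12). Let $\Gamma>\Gamma_c$ and, discarding a null set, let $\Gamma\notin\mathcal T$.

By induction, every set $t_j+\mathcal A_j$ lies in $\mathcal D=\mathcal A\cup\{t_{i+1}+m_i:i\ge0\}$. This subset of $\mathcal T$ accumulates only at $\Gamma_c$. So the distance $d$ from $\Gamma$ to $\mathcal D\cup\{\Gamma_c\}$ is positive. Fix $j$ with $m=m_j<d/2$. By Lemma 6, $\mathcal B=\mathcal B_j$ generates $G$. It contains $m$, and its largest element $b^*$ satisfies $t_j+b^*+2m<\Gamma$.

*Upper bound.* Choose $b_1,\dots,b_{r-1}\in\mathcal B$ so that $m,b_1,\dots,b_{r-1}$ are rationally independent. For integers $0\le k_i<n$, build a walk from $0$ as follows. For each $i$, repeat $k_i$ times: step up by $b_i$, then step down by $m$ until the walk is in $[0,m)$. So far the walk stays in $[0,b^*+m)$. Finally, step up by $m$ until it first enters $[b^*+m,b^*+2m)$.

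This is an $\mathcal A_j$-run of length at most $Cn$. Its height is congruent to $\sum k_ib_i$ modulo $m$, so the $n^{r-1}$ heights are distinct. Applying Lemma 4 $j$ times, we find $n^{r-1}$ distinct points in $\mathcal T_{Cn}\cap[0,\Gamma]$. Two of them are within $Cn^{-(r-1)}$ of each other. Since $\gamma$ is nonincreasing, $\gamma(n)\le Cn^{-(r-1)}$.

*Lower bound.* An $\mathcal A_j$-run of height less than $\Gamma+d-t_j$ uses only steps from $\mathcal B$. Hence
$$\mathcal T\cap[t_j,\Gamma+d)\subset t_j+G.$$
Each of $t_0,\dots,t_{j-1}$ is at distance at least $m$ from all other points of $\mathcal T\cup\{\Gamma\}$. So if $\gamma(n)<m$, the pair attaining it lies in $[t_j,\Gamma+d)$.

For almost every $\mathbf h=(h_1,\dots,h_L)$ the coordinates are rationally independent. Then $G=\{\mathbf k\cdot\mathbf h:\mathbf k\in\Lambda\}$ for a lattice $\Lambda\subset\mathbb Z^L$ of rank $r$, and $t_j=\mathbf k_0\cdot\mathbf h$ for some $\mathbf k_0\in\mathbb Z^L$. Every point of $\mathcal T_n$ is $\mathbf k\cdot\mathbf h$ with $|\mathbf k|\le n$ in the maximum norm. It therefore suffices to have, for every rational $\zeta>0$,
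$$|\mathbf k\cdot\mathbf h|\ge\frac{|\mathbf k|^{-(r-1)-\zeta}}{C_\zeta}\quad(\mathbf k\in\Lambda\setminus\{0\}),\qquad |\Gamma-\mathbf k\cdot\mathbf h|\ge\frac{(1+|\mathbf k|)^{-(r-1)-\zeta}}{C_\zeta}\quad(\mathbf k\in\mathbf k_0+\Lambda).$$

Fix $\Lambda$, $\mathbf k_0$ and $\zeta$. The first inequality is the classical almost-everywhere bound for a linear form in $r$ variables, the convergence case of the Khintchine–Groshev theorem. It applies because a basis of $\Lambda$ defines a linear surjection $\mathbb R^L\to\mathbb R^r$.

The second holds for fixed $\mathbf h$ and almost every $\Gamma$ by the Borel–Cantelli lemma. Indeed, only $O(R^{r-1})$ points of $\mathbf k_0+\Lambda$ with $|\mathbf k|\le R$ have $\mathbf k\cdot\mathbf h$ in a given bounded interval, so the lengths of the excluded intervals are summable.

There are countably many triples $(\Lambda,\mathbf k_0,\zeta)$. Both inequalities thus hold for all of them at once, for almost every $(\Gamma,\mathbf h)$. ∎

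### 8.2 Proof of Theorem 7

A barrier is now a stretch of $2M+1$ sites with all votes for colour $0$, where $ML>2\kappa$. An optimal sequence uses colour $0$ on each side of the centre, since otherwise recolouring those $M$ sites would gain at least $ML-2\kappa$. It then has colour $0$ everywhere in between, including the centre.

The block expansion and the proof of Theorem 1(i) now apply. So $\kappa$ is a transition point exactly when some word between two barriers has two optimal sequences with different $D$.

**Necessity.** Let $\mathbf x,\mathbf x'$ be two such sequences. Their scores are equal, so $\kappa$ is rational. It remains to treat $\kappa<1$.

Read the word from left to right. After each site and after each bond, record the accumulated score of $\mathbf x$ minus that of $\mathbf x'$. Call this difference $z$, and let $z_k$ be its value after site $k$. The sequence that follows $\mathbf x$ up to $k$ and $\mathbf x'$ afterwards is no better than $\mathbf x'$. Hence
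$$z_k+\kappa\,\mathbf 1[x'_k\ne x'_{k+1}]\le\kappa.$$
Together with the symmetric inequality, this shows that $|z|\le\kappa$ after every site and every bond.

Thus $z$ makes a closed walk from $0$ in the graph on $[-\kappa,\kappa]$ whose edges have length $\kappa$ or $1$. Its steps of length $\kappa$ do not cancel, because $D(\mathbf x)\ne D(\mathbf x')$. So the component of $0$ is not a tree.

The vertex $0$ has two edges of length $\kappa$ and none of length $1$. Every other vertex has one edge of length $\kappa$ and at most one of length $1$. The component is therefore a cycle. With $\kappa'=1-\kappa$, it is forced to run
$$0,\ -\kappa,\ \kappa',\ \kappa'-\kappa,\ 2\kappa',\ 2\kappa'-\kappa,\ \dots$$
It returns to $0$ only if $j\kappa'=\kappa$ for some $j\ge1$, that is, if $\kappa=j/(j+1)$.

**Sufficiency.** Let $V(e)$ be the best score of a path that starts in colour $0$ at the centre of the first barrier and is about to read the next site in colour $e$. Reading a site adds $n(e)$ to each $V(e)$. It then raises every entry to at least the *floor* $\max V-\kappa$. In particular, the entries are always within $\kappa$ of each other.

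We build a word along which the constant path $0$ has score $V(0)$, and a rival path has score $V(e)$, where $e\in\{1,2\}$ is the rival's current colour. Put $z=V(e)-V(0)$. Call $V$ *clean* if all colours other than $0$ and $e$ are on the floor. After the first barrier all nonzero colours are on the floor. The rival switches to $e=1$, so that $z=-\kappa$. Three operations are available.

1. *Unit move, $z\to z\pm1$, allowed if $|z\pm1|\le\kappa$.* For odd $L$, split the votes between $0$ and $e$ with margin one. For even $L$, start from a clean $V$, give one vote to a third colour, and split the rest with margin one. The third colour was on the floor, so it does not overtake whichever of $0,e$ received more votes. Colours without votes do not gain. Hence neither $V(0)$ nor $V(e)$ is raised to the floor, and both paths stay optimal.

2. *Cleaning, with $z$ unchanged.* For even $L$, repeatedly split the votes equally between $0$ and $e$. For odd $L$, directly after a unit move, repeatedly undo and redo it. The scores $V(0)$ and $V(e)$ grow without bound, while the other colours gain only by being raised to the floor. So $V$ becomes clean.

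3. *Switch, $z\to z-\kappa$, allowed if $z\ge0$ and $V$ is clean.* The rival passes to the other colour in $\{1,2\}$. Its score $V(e)-\kappa$ equals the floor, so it stays optimal.

It suffices to reach $z=\kappa$. The rival then returns to colour $0$ and ties with the constant path, although it has more walls. Appending a barrier completes the word.

If $\kappa=j/(j+1)$, alternate upward unit moves and switches. After the unit moves, $z$ takes the values $\kappa',2\kappa',\dots,j\kappa'=\kappa$.

If $\kappa\ge1$ is rational, choose an integer $m\ge2$ with $m\kappa\in\mathbb Z$. Repeatedly climb into $[0,1)$ and switch, until the rival has made $m-1$ switches including its first. Then $z\equiv-(m-1)\kappa\equiv\kappa\pmod 1$, and we climb to $\kappa$.

In both constructions every switch after the first follows a unit move, so cleaning is available whenever it is needed. ∎
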